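# Limits on Efficiently Computable Bounds for Secure Network Function Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou and Fu recently bounded the capacity for securely computing a linear function of rank $k$ over a network. They also proposed an algorithm, described as linear in the number of edges, for evaluating their upper bound under source security. In this paper, we determine how accurately this bound can be computed. For a fixed security level and any constant $\epsilon>0$, enumeration approximates it within a factor $\max\{1,\epsilon k\}$ in polynomial time. We prove that this is optimal: under the Exponential Time Hypothesis, no polynomial-time algorithm achieves a factor $o(k)$, even for $k$ disjoint sums over a three-layer network. Furthermore, when the security level is part of the input, approximating the bound within $k^{1-\epsilon}$ is NP-hard. Finally, we consider the capacity itself, for binary linear target and security functions and a security level at most a fixed fraction of the minimum cut. Closed-form bounds determine it within $O(k)$, and we show that approximating it within $k^{1-\epsilon}$ is NP-hard.

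## I. Introduction

In network function computation, a sink node computes a function of messages generated at several source nodes [1]. Guang, Bai and Yeung [2] added a wiretapper, who observes any $r$ edges and must learn nothing about a prescribed security function. The resulting secure computing capacity is known only in special cases. One therefore works with bounds, and it matters whether they can be evaluated.

Zhou and Fu [3] studied linear target functions whose coefficient matrix $T$ has rank $k$. Under source security, where all messages must be hidden, they proved the upper bound

$$U(\mathcal N,T,r)=\min_{(C,W)\text{ valid}}\frac{|C|-|W|}{\operatorname{Rank}(T_{I_C})}.\tag{1}$$

The notation is recalled in Section II. They proposed an algorithm for (1) with a stated complexity linear in the number of edges. For linear security functions, they also proved the lower bound $C_{\min}/k-r$, where $C_{\min}$ is the minimum size of a cut set. For small $r$, this lower bound and the trivial upper bound $C_{\min}$ differ by a factor of about $k$. We ask how much of that factor an efficient computation can remove.

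### A. Related Works

For $k=1$, the bound (1) is due to Guang et al. [2], and for $r=0$ it appears in Wei et al. [4]. Bai et al. [5] and Xu et al. [6] gave further bounds for linear security functions. Cui et al. [7] proved that computing the secrecy capacity of a network is NP-hard when the link capacities are unequal or the wiretap sets are restricted. We are not aware of an earlier complexity lower bound stated for (1).

For $r=0$ and disjoint sums over a three-layer network, (1) is the ratio form of Red-Blue Set Cover [8] with $k$ blue elements. For instances with $m$ sets, that problem is NP-hard to approximate within $2^{\log^{1-o(1)}m}$ [9], and hard within $m^{1/4-\epsilon}$ under an average-case conjecture [10]. For related problems, tight ratios in terms of a parameter have been obtained from Gap-ETH [11] and from a strengthened planted clique hypothesis [12]. Dinur and Manurangsi [13] proved nearly tight hardness for two-variable constraints. Guruswami et al. [14] study a generalization of Red-Blue Set Cover with a different parameter, the cost of the solution. We know of no published worst-case result that excludes every ratio $o(k)$ for $k$ blue elements.

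Guruswami et al. [15] and Bafna et al. [16] derived constant-gap constraint systems with few variables from the Exponential Time Hypothesis (ETH). Their reductions have an overhead that grows with the number of variables, whereas our argument needs a constant overhead.

Several of our tools are borrowed. Algebraic geometry codes were used for proofs of linear length in [17]. Our consistency test for planes follows [18], [19]. Replacing a constraint system by local views of it is standard [11], [13]. The hash functions of Lemma 3 form a lossless expander in the sense of [20].

### B. Contributions and Organization of the Paper

First, we find the approximation threshold of (1) for every fixed security level and finite field. For $1\le t\le k$, the factor $k/t$ is attainable in time $O(|\mathcal E|^{t+r+3})$. Under ETH, and for large $t$, it requires time $|\mathcal E|^{\Omega(t^{1/3})}$, however large $k$ is (Theorem III.1). Hence, under ETH, a factor $g(k)$ is attainable in polynomial time if and only if $g(k)=\Omega(k)$. The main new step is to let each relay record short hashes of an entire candidate solution. If most relays are shared by many sources, a nearly correct solution can be decoded from one of them.

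Second, when $r$ is part of the input, we show that approximating (1) within $k^{1-\epsilon}$ is NP-hard (Theorem IV.1). This reduction uses both the rank in (1) and the validity condition on the wiretap set.

Finally, we treat the capacity over $\mathbb F_2$, with a linear security function given in the input and $r\le\theta C_{\min}$ for a fixed $\theta\in(0,1)$. Closed-form bounds give the factor $k/(1-\theta)$. We show that the factor $k^{1-\epsilon}$ is NP-hard, and that every computable factor $o(k)$ is W[1]-hard under randomized reductions (Theorem V.1).

Section II recalls the model and gives the efficient estimates. Sections III–V prove the three hardness results, and Section VI concludes the paper.

## II. Preliminaries

### A. Secure Network Function Computation Model

Write $[m]=\{1,\dots,m\}$. A network $\mathcal N$ is a directed acyclic multigraph with edge set $\mathcal E$, a set $S$ of $s$ source nodes without input edges, and a sink $\rho$ that is reachable from every node. Each edge carries one symbol of $\mathbb F_q$ per use. The target function is $\vec m\mapsto\vec m\,T$, where $T\in\mathbb F_q^{s\times k}$ has rank $k$ and no zero row. For $A\subseteq S$, let $T_A$ consist of the rows indexed by $A$.

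In an $(\ell,n)$ code, each source holds a uniform message in $\mathbb F_q^\ell$ and a uniform key, and all messages and keys are independent. Each edge $e$ carries a value $Y_e\in\mathbb F_q^n$, which is an arbitrary function of what its tail holds or receives. The code is admissible if $\rho$ computes all $\ell$ values of the target function with zero error, and $Y_W$ is independent of the $\ell$ values of the security function $\zeta$ whenever $|W|\le r$. The capacity $\hat{\mathcal C}(\mathcal N,T,r,\zeta)$ is the supremum of $\ell/n$ over admissible codes.

For $C\subseteq\mathcal E$, let $D_C$ be the set of sources with a path to an edge of $C$. Let $I_C$ be the set of sources with no path to $\rho$ after $C$ is deleted. We call $C$ a cut set if $I_C\ne\emptyset$. A pair $(C,W)$ is *valid* if

$$I_C\neq\emptyset,\qquad W\subseteq C,\qquad |W|\le r,\qquad D_W\subseteq I_C .$$

Its *value* is the fraction in (1). When $\zeta$ is the identity, $\hat{\mathcal C}\le U$ by [3, Theorem IV.1].

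An algorithm *approximates a quantity $Q$ within $g$* if it outputs a number in $[Q,gQ]$. We use ETH in the following standard form [21]: there is $\gamma>0$ such that no deterministic algorithm decides 3-CNF formulas with $N$ clauses in time $O(2^{\gamma N})$.

### B. Efficiently Computable Estimates

**Proposition 1.** *For every $\zeta$ and every $r\le C_{\min}$,*

$$\frac{C_{\min}-r}{k}\le\hat{\mathcal C}(\mathcal N,T,r,\zeta)\le C_{\min}.$$

*Proof.* The upper bound follows from the cut-set bound [3, Theorem III.5]. By [2], the sum of all messages can be computed with source security at rate $C_{\min}-r$. In such a code, the distribution of $Y_W$ is the same for every value of the messages. Run the code $k$ times with independent keys, and let source $i$ multiply its message by $T_{ij}$ in run $j$. The sink obtains the target function, and the wiretapper's observation is still independent of the messages. ∎

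**Proposition 2.** *Fix $q$, $r$ and $t\ge1$. For $k\ge t$, one can approximate $U$ within $k/t$ in time $O(|\mathcal E|^{t+r+3})$.*

*Proof.* Enumerate all $W$ with $|W|\le r$ and all nonempty $A\subseteq S$ with $|A|\le t$. For each choice, delete $W$ and find a minimum cut $C'$ separating $\rho$ from $D_W\cup A$. The pair $(C'\cup W,W)$ is valid. Output the smallest value found.

Let $(C,W)$ be optimal, and let $A\subseteq I_C$ index $\min\{t,\operatorname{Rank}(T_{I_C})\}$ independent rows. For this choice, $|C'|\le|C|-|W|$ and $\operatorname{Rank}(T_A)\ge(t/k)\operatorname{Rank}(T_{I_C})$. ∎

**Example 1.** Let each of $s$ sources have a single edge to $\rho$, and let $r=0$. Every nonempty edge set is the unique minimum cut separating $\rho$ from that set. The family of primary cuts over which [3, Theorem IV.5] minimizes therefore has $2^s-1$ members. Thus a cost linear in $|\mathcal E|$ for each cut does not give a linear total running time.

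## III. Approximation Threshold of the Upper Bound for a Fixed Security Level

A network is *three-layer* if every edge leads from a source to a relay or from a relay to $\rho$. If every row of $T$ is a unit vector, the target function consists of $k$ *disjoint sums*. We then say that a source has *color* $j$ if its row is the $j$-th unit vector.

**Theorem III.1.** *Assume ETH. There are constants $c>0$ and $t_0$ with the following property. Fix any integers $k\ge t\ge t_0$ and $r\ge0$, and any finite field. Then no algorithm running in time $O(|\mathcal E|^{c\,t^{1/3}})$ approximates $U(\mathcal N,T,r)$ within $k/t$, even for $k$ disjoint sums over three-layer networks.*

We first convert a formula into a constraint system with a constant gap, and then convert that system into a network.

### A. A Constraint System of Linear Total Length

Let $K=\mathbb F_{1024}$. This field is unrelated to the field of the network.

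**Lemma 1.** *For infinitely many $v$, there are linear codes $\mathcal L\subseteq\mathcal D\subseteq K^\lambda$, with $\lambda=25v$, such that:*

1. *$\mathcal L$ projects onto $K^v$ on its first $v$ coordinates;*
2. *$\mathcal D$ contains every coordinatewise product of at most four words of $\mathcal L$;*
3. *every nonzero word of $\mathcal D$ has weight greater than $\lambda/2$.*

*Proof.* By [22], there are function fields over $K$ whose genus $v$ tends to infinity and which have $(31-o(1))v$ rational places. For large $v$, choose distinct rational places $P_\infty,P_1,\dots,P_\lambda$. Let $\mathcal L$ and $\mathcal D$ be the evaluations at $P_1,\dots,P_\lambda$ of the Riemann–Roch spaces of $3vP_\infty$ and $12vP_\infty$.

The divisor $3vP_\infty-P_1-\dots-P_v$ has degree $2v$, so the Riemann–Roch theorem gives property 1. Property 2 holds because pole orders add. A nonzero function in the second space has at most $12v$ zeros, which gives property 3. ∎

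**Definition 1.** A *block system* consists of a set $[\nu]$ of blocks, a set $\{0,1\}^B$ of labels, and a rule specifying whether two labeled blocks *conflict*. The *defect* of a labeling $\alpha:[\nu]\to\{0,1\}^B$ is the fraction of pairs $(x,x')\in[\nu]^2$ for which $(x,\alpha(x))$ and $(x',\alpha(x'))$ conflict. Pairs with $x=x'$ are included.

Put $\eta=1/288$ and $c_0=7\cdot10^7$. It is essential below that these constants do not depend on $\nu$.

**Lemma 2.** *Every positive integer $\mu$ has a positive multiple $\nu$ with the following property. To each 3-CNF formula $\phi$ with a sufficiently large number $N$ of clauses, one can associate a block system on $[\nu]$ such that:*

1. *$\nu B\le c_0N$, and $B\to\infty$ as $N\to\infty$;*
2. *conflicts are decidable from $\phi$ in time polynomial in $N$;*
3. *if $\phi$ is satisfiable, some labeling has defect $0$;*
4. *if $\phi$ is unsatisfiable, every labeling has defect at least $\eta$.*

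*Proof.* Fix codes from Lemma 1 with $3\lambda\ge\mu$. Let $\nu$ be the least multiple of $\mu$ that is at least $3\lambda$, so $\nu\le6\lambda$. Assume $N\ge v^3$ and put $m=3\lceil N/v^3\rceil\le 6N/v^3$.

*Step 1: equations on a cube.* Call $(x_1,x_2,x_3,i)\in[v]^3\times[m]$ a *slot*, with *row* $x_1$ and *column* $(x_2,x_3,i)$. Place the $3N$ literal occurrences of $\phi$ in distinct slots, keeping each clause within one row. Let $\pi$ permute the occurrences of each variable cyclically and fix the unused slots.

We can write $\pi=\pi_1\circ\pi_2\circ\pi_3$, where $\pi_1$ and $\pi_3$ preserve rows and $\pi_2$ preserves columns. Indeed, consider the regular bipartite multigraph that joins the row of $u$ to the row of $\pi(u)$ for each slot $u$. By König's theorem, it has a proper edge coloring with the columns as colors, which can be found in polynomial time. Move each slot to the column given by its color, then to its target row, and then to its target column.

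Now $\phi$ is satisfiable if and only if there are $K$-valued functions $\xi,\xi',\xi''$ on the slots satisfying the following equations:

- (a) $\xi^2=\xi$, $\ \xi'=\xi\circ\pi_1$, $\ \xi=\xi''\circ\pi_3$, and one equation for each clause. The clause equation sets to zero a product of three factors, each of the form $\xi(u)$ or $1-\xi(u)$.
- (b) $\xi''=\xi'\circ\pi_2$.

Each scalar equation in (a) involves a single value of $x_1$, and each one in (b) involves a single value of $x_2$. In either case, at most $4v^2m$ equations belong to each value.

Let $V=K^{4m}$, and store $\xi,\xi',\xi''$, with padding, in an array $A:[v]^3\to V$. For any array $F$, let $F[i,x]$ be the $v\times v$ subarray in which coordinate $i$ equals $x$ and the other two coordinates range over $[v]$. We obtain polynomial maps $Q_{i,x}:V^{v\times v}\to V^{v\times v}$ of degree at most three such that $\phi$ is satisfiable if and only if some $A$ satisfies

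$$Q_{i,x}(A[i,x])=0\qquad(i\in\{1,2\},\ x\in[v]).\tag{2}$$

*Step 2: the block system.* Regard each coefficient of $Q_{i,x}$ as a function of $x\in[v]$, and extend it to a word of $\mathcal L$. This defines $Q_{i,x}$ for all $x\in[\lambda]$. Let $\mathcal D_0$ consist of the words of $\mathcal D$ that vanish on $[v]$.

Consider a $V$-valued array on $[\lambda]^3$, or on an axis-parallel plane of this cube. It has *type* $(\mathcal L_1,\mathcal L_2,\mathcal L_3)$ if, in each coordinate of $V$, every line of direction $i$ in its domain carries a word of $\mathcal L_i$. Lemma 1 gives the following fact.

$(*)$ If an array $A$ on $[\lambda]^3$ has type $(\mathcal L,\mathcal L,\mathcal L)$, then each scalar coordinate of $x\mapsto Q_{i,x}(A[i,x])$ is a word of $\mathcal D$.

The blocks are the $3\lambda$ axis-parallel planes, together with $\nu-3\lambda$ dummy blocks that conflict with nothing. A label of a plane is a triple $(A,R_1,R_2)$ of $V$-valued arrays on it. The label is *proper* if the following two conditions hold:

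- The three arrays have types $(\mathcal L,\mathcal L,\mathcal L)$, $(\mathcal D_0,\mathcal L,\mathcal L)$ and $(\mathcal L,\mathcal D_0,\mathcal L)$, respectively.
- If the plane is $\{x_i=x\}$ with $i\in\{1,2\}$, then

$$R_i[i,x]=Q_{i,x}(A[i,x]).\tag{3}$$

Two labeled planes conflict if one of the labels is improper or the labels disagree at a common point. A label has $B=120\lambda^2m$ bits, so $\nu B\le720\lambda^3m\le c_0N$. This proves properties 1 and 2.

*Step 3: satisfiable formulas.* Fix a linear right inverse of the projection $\mathcal L\to K^v$. Apply it in all three directions to a solution of (2), obtaining an array $A$ of type $(\mathcal L,\mathcal L,\mathcal L)$. Define $R_i[i,x]$ by (3) for all $x\in[\lambda]$. By $(*)$ and (2), its scalar coordinates, as functions of $x$, lie in $\mathcal D_0$. Extend $R_i$ in the other two directions by the same linear map. Restricting $(A,R_1,R_2)$ to the planes gives a labeling of defect $0$.

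*Step 4: labelings of small defect.* Suppose a labeling has defect less than $\eta$. Then fewer than $\lambda^2/8$ ordered pairs conflict. Call a plane *good* if it conflicts with fewer than $\lambda/4$ planes. Good planes have proper labels, and fewer than $\lambda/2$ planes are not good. Hence the set $G_i$ of those $x$ for which $\{x_i=x\}$ is good has more than $\lambda/2$ elements.

Any two good planes agree on their intersection. Otherwise, they differ at more than $\lambda/2$ points of their common line. The plane of the third direction through each such point conflicts with one of the two. One of them then has more than $\lambda/4$ conflicts, which is impossible.

Consider one of the three components of the labels, of type $(\mathcal L_1,\mathcal L_2,\mathcal L_3)$. A word of $\mathcal L_i$ is determined by its entries in $G_i$. Choose an information set $H\subseteq G_1$ of $\mathcal L_1$, and extend the planes $\{x_1=x\}$, $x\in H$, in direction 1 by $\mathcal L_1$. By linearity, the resulting array $F$ on the cube has type $(\mathcal L_1,\mathcal L_2,\mathcal L_3)$.

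A good plane $\{x_2=y\}$ agrees with $F$ wherever $x_1\in H$, so it agrees with $F$ everywhere. A good plane $\{x_1=x\}$ then agrees with $F$ wherever $x_2\in G_2$, so it too agrees with $F$ everywhere.

We thus obtain arrays $A,R_1,R_2$ on the whole cube, of the prescribed types, which satisfy (3) for $i\in\{1,2\}$ and $x\in G_i$. By $(*)$, both sides of (3) are coordinatewise words of $\mathcal D$. They agree in more than $\lambda/2$ positions, and hence everywhere. The left side vanishes for $x\in[v]$. Therefore (2) holds and $\phi$ is satisfiable. ∎

### B. Network Construction

Put $\kappa=\eta/7$. We need hash functions that are nearly injective on every set of at most $k$ labels. Their total output length must be at most a multiple of $B$ that does not depend on $k$.

**Lemma 3.** *Fix $k$ and $\nu$, and let $b=\lfloor2B/(\kappa\nu)\rfloor$. For sufficiently large $B$, one can construct in time $2^{O(kB)}$ maps $h_1,\dots,h_\nu:\{0,1\}^B\to\{0,1\}^b$ such that*

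$$\sum_{y=1}^{\nu}|h_y(\Lambda)|\ge(1-\kappa)\nu|\Lambda|\quad\text{for all }\Lambda\subseteq\{0,1\}^B\text{ with }|\Lambda|\le k.\tag{4}$$

*The constant in the exponent is absolute.*

*Proof.* Choose the maps uniformly at random. For a set $\Lambda$ of size $i\le k$, reveal its $i\nu$ hash values one at a time. Each repeats an earlier value of the same map with conditional probability at most $k2^{-b}$. Failure of (4) requires more than $\kappa\nu i$ repetitions, so its probability is at most

$$2^{\nu i}(k2^{-b})^{\kappa\nu i}\le\bigl(2^\nu(2k)^{\kappa\nu}2^{-2B}\bigr)^i .$$

There are at most $2^{Bi}$ sets of size $i$. For large $B$, the expected number of failing sets is therefore less than one.

Now fix the $2^B$ vectors $(h_y(a))_{y\in[\nu]}$ one after another, without increasing the conditional expectation of this number. Each conditional expectation is computed by enumerating the sets $\Lambda$ and at most $2^{k\nu b}\le2^{2kB/\kappa}$ completions for each set. ∎

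Fix $k$, $r$ and an integer $p\ge2$. Apply Lemma 2 with $\mu=(2r+1)p^k$, and then apply Lemma 3. Distribute the blocks equally among the vectors of $[p]^k$. Let $S_j$ be the set of blocks whose vector has $j$-th entry 1. Then

$$|S_j|=\nu/p,\qquad|S_j\cap S_{j'}|=\nu/p^2\quad(j\ne j').\tag{5}$$

The network has one source of color $j$ for each choice of the following data:

- labels $(a_x)_{x\in S_j}$ with no conflicting pair;
- strings $g_{y,x}\in\{0,1\}^b$ for $y\in S_j$ and $x\in[\nu]$, subject to $g_{y,x}=h_y(a_x)$ whenever $x\in S_j$.

For each $y\in S_j$, this source has one edge to the relay named

$$\bigl(y,\ a_y,\ (g_{y,x})_{x\in[\nu]}\bigr),$$

which we call its *relay at $y$*. Relays with the same name are the same node. Each relay has one edge to $\rho$.

If some color has no source, then $\phi$ is unsatisfiable and the reduction stops. Otherwise $T$ has rank $k$.

Since $B+\nu b\le3B/\kappa$, there are at most $k\,2^{3c_0N/(\kappa p)}$ sources. Since $\nu\ge p^k\ge kp$, we also have $kB\le c_0N/p$. Thus the size of the network and the time to construct it are

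$$O(2^{c_1N/p}),\tag{6}$$

where $c_1$ is an absolute constant. The constant hidden in the $O$ may depend on $k$, $p$ and $r$.

### C. Analysis of the Construction

A *rainbow set* is a nonempty set $\mathcal J$ of sources with distinct colors. Let $\Gamma(\mathcal J)$ be the set of relays adjacent to it, and let $\varphi$ be the minimum of $|\Gamma(\mathcal J)|/|\mathcal J|$ over all rainbow sets.

**Lemma 4.** *The constructed network satisfies $\varphi/2\le U\le\varphi$.*

*Proof.* For the upper bound, take $W=\emptyset$ and cut the output edges of $\Gamma(\mathcal J)$.

Conversely, let $(C,W)$ be valid. Choose a rainbow set $\mathcal J\subseteq I_C$ of size $\operatorname{Rank}(T_{I_C})$. There are $|\Gamma(\mathcal J)|$ edge-disjoint paths from $\mathcal J$ to $\rho$, so $|C|\ge|\Gamma(\mathcal J)|\ge\nu/p\ge2r$. Hence $|C|-|W|\ge|\Gamma(\mathcal J)|/2$. ∎

**Lemma 5.** *If $\phi$ is satisfiable, then $\varphi\le\nu/k$. Otherwise, $\varphi>\kappa^3\nu/p^3$.*

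*Proof.* Given a labeling $(a_x)_{x\in[\nu]}$ of defect $0$, put $g_{y,x}=h_y(a_x)$ for all $x$ and $y$. Its restrictions give $k$ sources of distinct colors, which together use at most $\nu$ relays.

Now let $\phi$ be unsatisfiable and let $\mathcal J$ be a rainbow set. We identify its members with their colors, and write $a^j_x$ for the label that member $j$ gives to $x\in S_j$. Call a relay *heavy* if it is adjacent to at least $p^2/\kappa^2$ members of $\mathcal J$, and *light* otherwise.

Choose $J$ uniformly from $\mathcal J$. Given $J$, choose $X,X',Y$ independently and uniformly from $S_J$. Let $Z_X$ and $Z_Y$ be the relays of $J$ at $X$ and at $Y$. We claim that

$$\Pr[Z_X\text{ is light}]>\kappa.\tag{7}$$

There are $|\mathcal J|\nu/p$ edges leaving $\mathcal J$, and a light relay receives fewer than $p^2/\kappa^2$ of them. So (7) gives $|\Gamma(\mathcal J)|>\kappa^3\nu|\mathcal J|/p^3$, as required. Suppose, for a contradiction, that (7) fails.

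*Step 1: the sources at a heavy relay cover the blocks evenly.* Let $z$ be a heavy relay, adjacent to $d$ members of $\mathcal J$. Given $Z_Y=z$, the source $J$ is uniform on these $d$ members. By (5), the conditional distribution $P$ of $(X,X')$ satisfies

$$\nu^2\sum_{x,x'}P(x,x')^2=\frac{p^2}{d}+1-\frac1d\le1+\kappa^2 .$$

By the Cauchy–Schwarz inequality, $P$ is within total variation distance $\kappa/2$ of the uniform distribution on $[\nu]^2$. By symmetry, given $Z_X=z$, the block $Y$ is within $\kappa/2$ of uniform on $[\nu]$.

*Step 2: decoding a labeling from a relay.* Fix a block $x$. List the possible values of $a^J_x$ given $X=x$ as $a^{(1)},a^{(2)},\dots$, with conditional probabilities $w_1\ge w_2\ge\cdots$. This list has at most $k$ entries, and it is empty if $X=x$ is impossible. Let $\operatorname{dec}_{x,y}(g)$ be the first entry whose hash under $h_y$ equals $g$, or an arbitrary fixed label if there is none. Each relay $z=(y,a,(g_x)_{x\in[\nu]})$ then defines a labeling

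$$\alpha_z(x)=\operatorname{dec}_{x,y}(g_x),\qquad x\in[\nu].$$

Let $e_i$ be the fraction of $y\in[\nu]$ for which $h_y(a^{(i)})$ equals the hash of an earlier entry. Applying (4) to the first $u$ entries gives $e_1+\dots+e_u\le\kappa u$ for every $u$. Since the $w_i$ are nonincreasing, summation by parts yields

$$\sum_i w_ie_i\le\kappa.\tag{8}$$

Because $X\in S_J$, the relay $Z_Y$ records the string $h_Y(a^J_X)$ for block $X$. The event $\alpha_{Z_Y}(X)\ne a^J_X$ is therefore the event

$$\operatorname{dec}_{X,Y}\bigl(h_Y(a^J_X)\bigr)\ne a^J_X .$$

It depends only on $(Z_X,Y)$, since the name of $Z_X$ contains $X$ and $a_X^J$. If $Y$ were uniform on $[\nu]$ and independent of $Z_X$, its probability would be at most $\kappa$, by (8). By Step 1 and the failure of (7),

$$\Pr[\alpha_{Z_Y}(X)\ne a^J_X]\le\kappa+\frac\kappa2+\kappa=\frac{5\kappa}2 .\tag{9}$$

The same bound holds with $X'$ in place of $X$.

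*Step 3: counting conflicts.* The labels $a^J_X$ and $a^J_{X'}$ never conflict. By (9), the labeling $\alpha_{Z_Y}$ has a conflict at $(X,X')$ with probability at most $5\kappa$.

On the other hand, every $\alpha_z$ has defect at least $\eta=7\kappa$, and $Z_Y$ is heavy with probability at least $1-\kappa$. By Step 1, the same conflict probability is at least

$$(1-\kappa)\left(7\kappa-\frac\kappa2\right)>5\kappa .$$

This contradiction proves (7). ∎

*Proof of Theorem III.1.* Take $p=\lfloor\kappa(t/2)^{1/3}\rfloor$ and $c=\gamma\kappa/(4c_1)$. For $t\ge t_0$ with $t_0$ large enough, we have $p\ge2$, $p\ge\kappa t^{1/3}/4$ and $ct^{1/3}\ge1$.

By Lemmas 4 and 5, a satisfiable formula gives $U\le\nu/k$, and an unsatisfiable formula gives

$$U>\frac{\kappa^3\nu}{2p^3}\ge\frac\nu t .$$

An approximation within $k/t$ distinguishes these cases. If it ran in time $O(|\mathcal E|^{ct^{1/3}})$, then by (6) we could decide $\phi$ in time $O(2^{cc_1t^{1/3}N/p})\le O(2^{\gamma N})$. This contradicts ETH. ∎

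**Corollary III.2.** *Assume ETH, fix $r$ and $q$, and let $g:\mathbb N\to[1,\infty)$. Then $U$ can be approximated within $g(k)$ in polynomial time if and only if $\inf_kg(k)/k>0$. If this infimum is zero, even time $F(k)|\mathcal E|^{O(1)}$ does not suffice, for any function $F$.*

*Proof.* If $g(k)\ge k/t$ for all $k$ and some integer $t$, apply Proposition 2 with $\min\{t,k\}$ in place of $t$.

Otherwise, suppose an algorithm runs in time $F(k)|\mathcal E|^a$. Choose $t\ge t_0$ with $ct^{1/3}\ge a$, and then $k$ with $g(k)\le k/t$. Since $g(k)\ge1$, we have $k\ge t$. This contradicts Theorem III.1. ∎

**Remark 1.** Regard the colors as blue elements, the relays as red elements, and the sources as sets. Lemma 5 then shows that, under ETH, Red-Blue Set Cover with $k$ blue elements has no $o(k)$-approximation in time $F(k)$ times a polynomial in the input size.

## IV. NP-Hardness of Approximating the Upper Bound for a Variable Security Level

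When $r$ is part of the input, the condition $|W|\le r$ acts as a budget, and the condition $D_W\subseteq I_C$ expresses implications between sources. Together they give hardness under the weaker assumption $\mathrm P\ne\mathrm{NP}$. We use two known results.

- *Feige [23].* Consider formulas in which each clause has three distinct variables and each variable occurs in exactly five clauses. For some $\eta_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least an $\eta_0$ fraction of the clauses.
- *Zuckerman's linear-degree extractors [24].* Fix $\delta,\beta\in(0,1)$. For each large power of two $k$, one can construct in time $k^{O(1)}$ a family of $k$ lists, each containing $O(\log k)$ elements of a set $[M]$ with $k^{\delta/2}\le M\le k$. Any $k^\delta$ or more of the lists together miss at most $\beta M$ elements.

**Theorem IV.1.** *Fix $\epsilon\in(0,1)$ and a finite field. When $r$ is part of the input, it is NP-hard to approximate $U(\mathcal N,T,r)$ within $k^{1-\epsilon}$, even for disjoint sums. It is also NP-hard to approximate it within $|\mathcal E|^{c'}$ for some constant $c'>0$.*

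*Proof.* Take a formula as above with $N$ clauses and $n_0=3N/5$ variables, where $N$ is large. Put $\delta=\epsilon/2$ and $\beta=\eta_0/12$, and let $k$ be the least power of two with $k^{\delta/2}\ge N$.

Reduce the entries of the $k$ lists modulo $N$, so that they become lists of clauses. Each clause has at least $M/(2N)$ preimages. Hence any $k^\delta$ or more lists together miss at most $\eta_0N/6$ clauses.

Set $r=(k+1)n_0+k$ and $L=r+k$. The sources are:

- a source $\tau_0$ and a source $\tau_z$ for each of the $2n_0$ literals $z$, all of color 1;
- a source $\sigma_{j,\alpha}$ of color $j$ for each assignment $\alpha$ to the variables of list $j$ that satisfies all clauses in that list.

We identify $\alpha$ with its set of true literals. If some list has no satisfying assignment, the formula is unsatisfiable and we stop. The edges are as follows.

- Every source has $L$ parallel edges to a hub, and the hub has one edge $e_0$ to $\rho$.
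- The source $\tau_0$ has $L$ parallel edges to $\rho$.
- Each $\tau_z$ has $k$ parallel edges to $\rho$ and one edge to a node $w_z$.
- Each $\sigma_{j,\alpha}$ has $L$ parallel edges to a node $u_{j,\alpha}$. This node also receives an edge from $w_z$ for each $z\in\alpha$, and it has one edge $e_{j,\alpha}$ to $\rho$.

Delete any $w_z$ without an output edge. Each list involves $O(\log k)$ variables, so $|\mathcal E|=k^{O(1)}=N^{O(1)}$.

*Satisfiable formulas.* Fix a satisfying assignment. For each true literal $z$, put into $W$ the output edges of $\tau_z$ that do not enter the hub. For each $j$, also put into $W$ the edge $e_{j,\alpha}$, where $\alpha$ is the restriction of the assignment to list $j$. Then $|W|\le r$.

Let $C=W\cup\{e_0\}$. The set $D_W$ consists of the chosen literal sources and the $k$ chosen sources $\sigma_{j,\alpha}$, and all of them lie in $I_C$. Thus $(C,W)$ is valid and $U\le1/k$.

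*Formulas with a gap.* Suppose every assignment violates at least $\eta_0N$ clauses, and let $(C,W)$ be valid. If $|C|\ge L$, its value is at least 1.

Otherwise, $C$ contains no complete bundle of $L$ parallel edges. Then $e_0\in C$ and $\tau_0\notin I_C$. Since $\tau_0$ has a path to $e_0$, validity forces $e_0\notin W$. Hence $\Delta=|C|-|W|\ge1$.

Let $X=\{z:\tau_z\in I_C\}$. We have $k|X|\le|C|<L\le k(n_0+3)$, so $|X|\le n_0+3$. If $\sigma_{j,\alpha}\in I_C$, then $e_{j,\alpha}\in C$. If moreover $e_{j,\alpha}\in W$, validity gives $\alpha\subseteq X$. Consequently,

$$\operatorname{Rank}(T_{I_C})\le1+\Delta+k',\tag{10}$$

where $k'$ is the number of lists that have a satisfying assignment contained in $X$.

Call a clause *covered* if it contains a literal of $X$ and each of its three variables has at least one of its two literals in $X$. All clauses in the $k'$ lists are covered. Let $u$ be the number of uncovered clauses. Let $z_0$ and $z_2$ count the variables with neither and with both literals in $X$. Then $z_2\le z_0+3$ and $u\ge5z_0/3$.

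Choose an assignment that agrees with $X$ on every variable having exactly one literal in $X$. A covered clause violated by this assignment contains a variable with both literals in $X$. Therefore

$$u\ge\eta_0N-5z_2\ge\eta_0N-3u-15 .$$

For large $N$, this gives $u>\eta_0N/6$, and hence $k'<k^\delta$. By (10), the value of $(C,W)$ is at least $\Delta/(1+\Delta+k^\delta)\ge1/(2+k^\delta)$.

The two cases differ by a factor of at least $k/(2+k^\delta)$, which exceeds $k^{1-\epsilon}$ for large $N$. The last assertion follows by taking $\epsilon=1/2$, since $|\mathcal E|=k^{O(1)}$. ∎

## V. Hardness of Approximating the Capacity under Linear Security Functions

The preceding results concern the particular bound (1). In the setting of [3, Section V], where both functions are linear, we now obtain a limit on every efficiently computable estimate of the capacity.

We reduce from the following problem: given a nonzero binary linear code and an integer $d\ge1$, decide whether its minimum distance is at most $d$. This problem is NP-hard [25]. With parameter $d$, it is W[1]-hard under randomized reductions [26].

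**Theorem V.1.** *Fix rational $\theta,\epsilon\in(0,1)$. Consider instances over $\mathbb F_2$ in which the target function consists of $k$ disjoint sums, $\zeta$ is a linear function given in the input, and $r\le\theta C_{\min}$.*

1. *The capacity can be approximated within $k/(1-\theta)$ in polynomial time.*
2. *Approximating it within $k^{1-\epsilon}$ is NP-hard.*
3. *It cannot be approximated in polynomial time within any computable factor $g(k)=o(k)$, unless every problem in W[1] has a randomized fixed-parameter algorithm.*

*Proof.* For assertion 1, output $C_{\min}$ and apply Proposition 1.

For the other assertions, take a code of length $m\ge d$, and let the columns of $\Upsilon$ be a basis of it. Put $r=d$ and $w=\lceil d/\theta\rceil$. The sources are $\sigma_{j,i}$ for $j\in[k]$ and $i\in[m]$. Each has one edge $e_{j,i}$ to $\rho$ and $w$ parallel edges to a common hub. The hub has $w$ parallel edges to $\rho$. Thus $C_{\min}=w+1$ and $r\le\theta C_{\min}$. With $\vec m_j=(m_{j,1},\dots,m_{j,m})$, the target and security functions are

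$$f=\Bigl(\sum_{i=1}^m m_{j,i}\Bigr)_{j\in[k]},\qquad\zeta=(\vec m_j\Upsilon)_{j\in[k]} .$$

Suppose the minimum distance exceeds $d$. Send $m_{j,i}$ on $e_{j,i}$ and zero on all other edges. The wiretapper sees at most $d$ message symbols, while every nonzero linear combination of the components of $\zeta$ involves more than $d$ symbols. The two spaces of linear forms intersect trivially, so their values on uniform messages are independent. Hence $\hat{\mathcal C}\ge1$.

Suppose instead that a nonzero codeword has support $Z$ with $|Z|\le d$. Consider any admissible $(\ell,n)$ code, linear or not, and set

$$V_j=\sum_{i\in Z}\mathbf M_{j,i},\qquad W_j=\{e_{j,i}:i\in Z\}.$$

Let $O$ collect the messages and keys of all $\sigma_{j,i}$ with $i\notin Z$. The vector $V_j$ is a function of the values of $\zeta$, and $|W_j|\le r$. So $V_j$ is independent of $Y_{W_j}$. Moreover, the $k$ pairs $(V_j,Y_{W_j})$ and $O$ are mutually independent, because they depend on disjoint sets of sources. Therefore

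$$H(V_1,\dots,V_k\mid Y_{W_1},\dots,Y_{W_k},O)=k\ell .$$

The conditioning variables, together with the $wn$ bits leaving the hub, determine everything that $\rho$ receives. They therefore determine the values of $f$, and with $O$ they determine every $V_j$. It follows that $k\ell\le wn$, so $\hat{\mathcal C}\le w/k$.

Any approximation within a factor less than $k/w$ thus decides the minimum distance problem. For assertion 2, take $k=w^{\lceil1/\epsilon\rceil+1}$, which gives a network of polynomial size. For assertion 3, take the least $k$ with $g(k)<k/w$. This is a computable function of $d$, so we obtain a fixed-parameter algorithm for the minimum distance problem. ∎

## VI. Conclusion

We have determined how well the upper bound of Zhou and Fu can be approximated in polynomial time at a fixed security level. Under ETH, the attainable factors are exactly those of order at least $k$. In particular, no algorithm evaluates the bound in linear time for every fixed rank. With the security level in the input, the factor $k^{1-\epsilon}$ is NP-hard. For binary linear target and security functions with $r\le\theta C_{\min}$, the $O(k)$ gap between the closed-form bounds is of optimal order for the capacity itself, under the assumption in Theorem V.1.

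Two questions remain. The running-time exponent for the factor $k/t$ is located only between $\Omega(t^{1/3})$ and $t+r+3$. Also, Theorem V.1 uses a security function other than the identity, and we have not determined how well the capacity can be approximated under source security.
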